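# Polynomial Learnability of k-Phased Probabilistic Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe showed that grammars whose derivations each use boundedly many distinct rules are polynomially learnable from positive and negative examples. His bound counts lexical rules along with syntactic ones. We study a constraint that leaves the lexicon free. A grammar is *k-phased* if at most $k$ categories, each of fan-out at most $k$, cut every derivation into pieces with at most $k$ words and $k$ embedded phrases.

We prove that, for each fixed $k$, the $k$-phased probabilistic grammars, context free or mildly context sensitive, are learnable in total variation from unparsed sentences drawn from the grammar. The time is polynomial in the vocabulary size, the mean sentence length and the inverse error. Nothing is assumed about ambiguity, nonsingularity, separation or the size of rule probabilities. The degree of the polynomial depends on $k$, and our proof gives no bound on it.

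In general the hypothesis is a next-word predictor. When each piece has at most one word, it is a grammar, computed from sentences of bounded length alone. If learning parity with noise is hard, the bound on the number of categories cannot be replaced by locality of the non-lexical rules.

## 1 Introduction

Which constraints on grammars allow a language to be acquired quickly from the sentences one happens to hear? Abe [1] gave an early complexity-theoretic answer. If each derivation involves at most $k$ kinds of rewriting, then a large family of mildly context sensitive grammars is polynomially learnable in Valiant's sense.

Two things separate this answer from the question. First, the learner needs negative examples. Second, locality restricts the lexicon: a noun phrase rule that can be iterated over a thousand nouns already has locality at least a thousand. Abe himself observes that sharing a category across constructions works against locality.

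We show that both difficulties can be removed, provided the data come from a speaker of the grammar. We bound the number of categories through which recursion passes, and the amount of material between them. The numbers of words, rules and other categories are unrestricted. Under this constraint we prove the following.

1. For fixed $k$, the $k$-phased grammars are polynomially learnable from positive data (Theorem 5.1). These include all probabilistic context free grammars with at most $k$ nonterminals and right-hand sides of length at most $k$, over any vocabulary.
2. The distribution of a $k$-phased grammar is stably determined by its sentences up to a length depending only on $k$ (Theorem 5.2). If each piece has at most one word, those sentences suffice to compute a grammar (Theorem 5.3).
3. Suppose that only the non-lexical rules are required to be local. A constant number of recursive nonterminals then gives learnability (Corollary 5.1). A number growing at any rate does not, if noisy parity is hard (Theorem 6.1).

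The difficulty is computational, since a grammar has up to order $|V|^k$ real parameters over a vocabulary $V$. Abe and Warmuth [2] train probabilistic automata in time exponential in the number of parameters. They also show that, for large alphabets, fitting even two states to arbitrary data is intractable unless RP = NP. Spectral algorithms for hidden Markov models assume nonsingular parameters [12, 17]. For grammars, Hsu, Kakade and Liang [11] find that the parameters are in general not identifiable, and give estimators for restricted models. Clark and Fijalkow [5] require an anchor word for every nonterminal. We know of no earlier polynomial time algorithm free of such conditions, even for Chomsky normal form with a fixed number of nonterminals.

The closest method is that of Belkin and Sinha [3]. They use Hilbert's basis theorem and real algebraic geometry to learn families with a fixed number of parameters, and treat Gaussian mixtures by projection. Our parameters are tensors of arbitrary rank, and the sentence does not show which words were generated together. To reduce them to boundedly many unknowns we adapt the differentiation and ultraproduct arguments of Erman, Sam and Snowden [8], from their work on Stillman's conjecture.

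## 2 Polynomial Learnability from Positive Data

For a real function on a countable set, $\|\cdot\|$ is the sum of the absolute values. For a function on strings, $\|\cdot\|_{\le n}$ is that sum over strings of length at most $n$.

### 2.1 The Model

We use the distribution learning model of Kearns et al. [13], specified under the five headings of [1].

1. *Objects.* Probability distributions $P$ on the nonempty strings over a finite vocabulary $V$.
2. *Environment.* Independent sentences drawn from $P$, without parses.
3. *Hypotheses.* Distributions $Q$, given by efficient programs for sampling and for computing probabilities.
4. *Learners.* Randomized algorithms that receive $V$, a bound $\mu$ on the mean sentence length, and $\epsilon,\delta\in(0,1)$.
5. *Criterion.* With probability $1-\delta$ we have $\|P-Q\|\le\epsilon$, and the time is polynomial in $|V|$, $\mu$, $1/\epsilon$ and $\log(1/\delta)$.

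The criterion controls overgeneration as well as coverage: a sentence drawn from $Q$ is ungrammatical with probability at most $\epsilon$.

### 2.2 Lists of Signed Hypotheses

It will suffice to produce a short list of real functions, one of which is close to $P$. The values of these functions may be negative.

**Theorem 2.1 (Scheffé selection [6, 7]).** *Suppose we can sample and evaluate $M$ distributions, one of which is within $\epsilon$ of $P$. Using samples of $P$ and $\mathrm{poly}(M,1/\epsilon,\log(1/\delta))$ operations, we can select one within $O(\epsilon)$ of $P$ with probability $1-\delta$.*

Let $q$ be a real function on the strings of length at most $n$, and let $q[u]$ be its sum over the strings with prefix $u$. The *predictor* of $q$ generates a sentence from left to right. After $u$, it gives weight $q(u)$ to stopping and weight $q[uw]$ to each next word $w$. It chooses in proportion to the positive parts of these weights, and stops if none is positive.

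**Lemma 2.1.** *The predictor $Q$ of $q$ satisfies*
$$\|P-Q\|\le 2(n+1)\|P-q\|_{\le n}+2P(|x|>n).$$

*Proof.* Let $p$ be the restriction of $P$ to lengths at most $n$. Let $p_u,q_u$ be the weight vectors after $u$, and let $Q_u$ be the predictor's choice distribution. Since $q_u^+=\|q_u^+\|Q_u$ and $p_u\ge0$,
$$\big\|p_u-\|p_u\|Q_u\big\|\le 2\|p_u-q_u^+\|\le2\|p_u-q_u\|.$$
Summed over all $u$ of one length, the right side is at most $2\|p-q\|$. Replacing the choices of $p$ by those of $Q$, one length at a time, gives $\big\|p-\|p\|Q\big\|\le2(n+1)\|p-q\|$. The omitted mass contributes the last term. □

## 3 Probabilistic Rewriting Grammars

We use linear context free rewriting systems [18], in which a nonterminal derives a tuple of strings. The number of components is its *fan-out*.

**Definition 3.1 (Grammars).** A *rule* has the form
$$A(\alpha_1,\dots,\alpha_f)\leftarrow B_1(\mathbf x_1)\cdots B_m(\mathbf x_m).$$
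Here $A$ is the *head*, the $B_i$ are the *daughters*, the $\mathbf x_i$ are disjoint tuples of variables, and the $\alpha_j$ are strings of words and variables. Every variable occurs exactly once in $\alpha_1\cdots\alpha_f$, and the variables of each $\mathbf x_i$ occur in their given order. A *grammar* is a finite set of rules with a start symbol $S$ of fan-out one.

**Definition 3.2 (Probabilistic grammars).** A *probabilistic grammar* assigns to each nonterminal a distribution on its rules. We assume that all nonterminals are reachable, that derivations terminate with probability one, and that $S$ does not derive the empty string. The probability of a sentence is the sum, over its derivations, of the product of the rule probabilities.

Context free grammars are the case of fan-out one. In Abe's ranked node rewriting grammars, a nonterminal of rank $j$ derives trees with $j$ open edges, which cut the yield into $j+1$ strings. His rules neither copy, erase nor reorder subtrees. They are therefore rules of the above form with fan-out $j+1$, and the initial trees become rules for $S$. Tree adjoining grammars are the case $j=1$.

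**Example 3.1.** Take the rule $S(xy)\leftarrow A(x,y)$ and, for all words $a,b,c,d$, the rules
$$A(axb,\,cyd)\leftarrow A(x,y),\qquad A(ab,\,cd)\leftarrow\ .$$
The probabilities of these rules form two arbitrary nonnegative tensors on $V^4$, of total weight one. The four words of a rule may be correlated in any way, and they may lie far apart in the sentence.

## 4 K-Phased Grammars

We borrow the word *phase* from Chomsky [4], without assuming his theory.

**Definition 4.1.** Let $\Phi$ be a set of nonterminals containing $S$. A *phase* is a partial derivation that rewrites a member of $\Phi$ once, and then rewrites nonterminals outside $\Phi$ until none is left. A grammar is *$k$-phased* if $\Phi$ can be chosen so that:

1. $\Phi$ has at most $k$ members, each of fan-out at most $k$;
2. every phase produces at most $k$ occurrences of words and at most $k$ occurrences of members of $\Phi$.

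**Example 4.1.** The grammar of Example 3.1 is 4-phased for every $V$, although its locality grows with $V$. For a more linguistic example, let $\Phi=\{S,NP\}$. Each verb may have its own categories, particles, idioms and complement frames. The grammar is $k$-phased as long as each clause and noun phrase contains at most $k$ words of its own and embeds at most $k$ others.

This class is incomparable with Abe's, which allows long terminal strings and unboundedly many recursive nonterminals. The next definition relates the two.

**Definition 4.2.** A rule is *lexical* if it has the form $A(w)\leftarrow$ for one word $w$. A grammar is *$k$-local modulo the lexicon* if its fan-outs are at most $k$, each rule has at most $k$ words and $k$ daughters, and each derivation uses at most $k$ distinct non-lexical rules. A nonterminal is *recursive* if it can occur properly below itself.

**Lemma 4.1.** *A grammar that is $k$-local modulo the lexicon and has at most $r$ recursive nonterminals is $\max(r+1,2k^{k+1})$-phased.*

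*Proof.* Let $\Phi$ consist of $S$ and the recursive nonterminals. The nonterminals rewritten along a branch of a phase are distinct, so the branch has at most $k$ non-lexical rules. The phase thus has at most $k^k$ non-lexical nodes, each with at most $k$ words and $k$ daughters. □

From now on $k$ is fixed. The *shape* of a rule is obtained by replacing its words with blanks. Fix a stock of nonterminals, $k$ of each fan-out up to $k$, including $S$. Let $\mathcal S$ be the finite set of shapes over this stock that have at most $k$ blanks and $k$ daughters, and have at least one blank or at least two daughters. Write $r(\rho)$ for the number of blanks of $\rho$.

A *weighting* $E$ assigns a function $E_\rho:V^{r(\rho)}\to\mathbb R$ to each $\rho\in\mathcal S$. Put $\|E\|=\sum_\rho\|E_\rho\|$. The *mass* of $E$ is the maximum, over nonterminals $A$, of the sum of $\|E_\rho\|$ over the shapes with head $A$.

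Consider a derivation tree $\tau$ of shapes, rooted at $S$, with $t$ blanks in all. Each node $v$ owns a set $I_v$ of sentence positions, and its blanks appear there in their own order. Every leaf has a blank and every node without blanks branches, so $\tau$ has fewer than $2t$ nodes. For $x\in V^t$ define the finite sum
$$P^E(x)=\sum_\tau\ \prod_{v\in\tau}E_{\rho(v)}(x|_{I_v}).\tag{1}$$

**Lemma 4.2 (Normal Form).** *The distribution of a $k$-phased grammar equals $P^E$ for a nonnegative weighting $E$ of mass at most one. If every phase has at most one word, only shapes with at most one blank are needed.*

*Proof.* Compose each phase into a single rule. Here and below, add the probabilities of rules that coincide.

Let $o_A$ be the probability that $A$ yields no word, so that $o_S=0$. For each rule of probability $p$ whose head has $o_A<1$, and each subset $J$ of its daughters, delete the daughters in $J$ and their variables. Give the result probability
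$$\frac{p}{1-o_A}\prod_{B\in J}o_B\prod_{B\notin J}(1-o_B),$$
omitting rules with neither words nor daughters. Each remaining nonterminal now generates its old distribution conditioned on yielding a word.

Finally, compose every maximal chain of wordless one-daughter rules with the rule that ends it. Such chains end with probability one. Neither of the last two steps increases the maximum number of words or daughters in a rule. □

**Lemma 4.3 (Stability).** *If $E$ has mass at most $M$, where $M\ge1$, and $\|E-E'\|\le\eta$, then*
$$\|P^E-P^{E'}\|_{\le n}\le(M+\eta)^{2n}-M^{2n}.$$

*Proof.* Put $D=|E-E'|$. The weights of one derivation under $E$ and $E'$ differ by at most its weight under $|E|+D$ minus its weight under $|E|$.

Consider the leftmost derivations that finish within $s$ steps from a given sequence of nonterminals. We claim that their total $(|E|+D)$-weight is at most $(M+\eta)^s$, and that it exceeds their total $|E|$-weight by at most $(M+\eta)^s-M^s$. This is clear for $s=0$ and for the empty sequence. Otherwise split on the first rule. The first bound follows by induction, and the excess is at most
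$$M\big((M+\eta)^{s-1}-M^{s-1}\big)+\eta(M+\eta)^{s-1}=(M+\eta)^s-M^s.$$
Take $s=2n$. □

## 5 K-Phased Grammars Are Learnable

**Theorem 5.1.** *For each fixed $k$, the $k$-phased probabilistic grammars are polynomially learnable from positive data, in the sense of Section 2.1.*

With Lemma 4.1 this gives:

**Corollary 5.1.** *For fixed $k$ and $r$, the probabilistic grammars that are $k$-local modulo the lexicon and have at most $r$ recursive nonterminals are polynomially learnable from positive data.*

A *frame* is a string of words and blanks. Its *tensor* maps each filling of the blanks to the probability of the resulting sentence. We show that, up to a small error, the rule weights are polynomials in boundedly many tensors of short frames and boundedly many *hidden* tensors. Moreover, the hidden tensors cancel exactly from the probability of every sentence. The learner can then guess the frames and the coefficients, and omit the hidden tensors.

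### 5.1 Unique Expansions

In this subsection $K$ is any field and $W$ is any nonempty set. A *tensor* on a finite set $I$ of positions is a function $W^I\to K$, and its *arity* is $|I|$. We identify position sets of equal size by the increasing bijection. Tensors on disjoint sets can be multiplied. A *slice* of a tensor is obtained by fixing the argument at one position.

Let $\mathcal A_r$, for $r\ge0$, be vector spaces of tensors of arity $r$, closed under products and slices, with $\mathcal A_0=K$. Let $\mathcal F$ be a subset of their union that is closed under slices. For $r\ge1$, let $\mathcal D_r$ be the span of the products of two members of these spaces over a partition of $\{1,\dots,r\}$ into two nonempty sets.

For each $r\ge1$, choose a maximal subset of $\mathcal F\cap\mathcal A_r$ that is linearly independent modulo $\mathcal D_r$. Call its members *visible atoms*. Extend it by *hidden atoms* to a basis of $\mathcal A_r$ modulo $\mathcal D_r$.

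A *monomial* on $I$ is a partition of $I$ with an atom of the right arity on each block. We write $X_b$ for the factor with atom $X$ on block $b$. A *formal polynomial* on $I$ is a finite linear combination of monomials. Its *value* is the tensor obtained by multiplying and adding.

**Lemma 5.1.**

*(a) Every tensor in $\mathcal A_r$ is the value of exactly one formal polynomial, called its expansion.*

*(b) The expansion of a member of $\mathcal F$ contains no hidden atom.*

*Proof.* Expansions exist by induction on $r$. Fix an expansion of every slice of every atom. For a position $i$ and $w\in W$, define the formal slice $\partial_{i,w}$ by replacing, in each monomial, the factor containing $i$ with the expansion of its slice. This linear map commutes with taking values. The new factors it creates have smaller blocks than the factor they replace.

(a) Suppose $R\ne0$ has value zero, with $|I|$ minimal. Then $I\neq\emptyset$. Choose a factor $X_b$ occurring in $R$ with $|b|$ maximal. We have $b\ne I$, since atoms are independent modulo $\mathcal D_{|I|}$. Write
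$$R=X_bR'+R'',$$
where $R'\ne0$ and no monomial of $R''$ has the factor $X_b$. Fix $i\in I\setminus b$. For every $w$, minimality gives
$$0=\partial_{i,w}R=X_b\,\partial_{i,w}R'+\partial_{i,w}R''.$$
The factor $X_b$ does not occur in $\partial_{i,w}R''$, because new blocks are smaller than $b$. Hence $\partial_{i,w}R'=0$ for every $w$. So $R'$ has value zero, contradicting minimality.

(b) Use induction on the arity $r$, the case $r=0$ being trivial. Subtract visible atoms of arity $r$ from the given tensor to obtain $g\in\mathcal D_r$. The expansion $R$ of $g$ has no monomial with a single block. Each slice of $g$ is a linear combination of members of $\mathcal F$. By induction and (a), no $\partial_{i,w}R$ contains a hidden atom.

Suppose $R$ has a hidden factor, and choose one, $X_b$, with $|b|$ maximal among hidden factors. Write $R=X_bR'+R''$ as before and fix $i\notin b$. Slicing a visible factor creates only visible factors, by induction. Slicing a hidden factor creates only blocks smaller than $b$. So again $X_b$ does not occur in $\partial_{i,w}R''$, and $\partial_{i,w}R'=0$ for all $w$. Thus $R'$ has value zero, and (a) gives the contradiction $R'=0$. □

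### 5.2 Describing a Grammar by Frames

A *signature* is a finite list of symbols, each with an arity between $1$ and $k$ and each marked visible or hidden. Monomials and formal polynomials in these symbols are defined as above.

Let the vector $z$ list the coefficients of one formal polynomial $R_\rho$ on $\{1,\dots,r(\rho)\}$ for every $\rho\in\mathcal S$. Assigning tensors $F$ to the visible symbols and $H$ to the hidden ones turns these polynomials into a weighting $E(z;F,H)$.

Substituting $R_\rho$ for $E_\rho$ in (1) gives, for each length $t$, a formal polynomial $\Pi_t(z)$. Its coefficients are integer polynomials in $z$. Define
$$Z=\{z\text{ real}:\ \text{for every }t,\ \text{no hidden symbol occurs in }\Pi_t(z)\}.$$
This is a real algebraic set containing $0$, and it depends only on $k$ and the signature. By construction,
$$P^{E(z;F,H)}=P^{E(z;F,0)}\quad\text{for all }z\in Z\text{ and all }F,H.\tag{2}$$

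**Example 5.1.** Suppose a two-word sentence is produced either by one rule with weight matrix $T$, or by two lexical rules with weight vectors $u$ and $v$. Only $F=T+u\otimes v$ is observable. We can describe the grammar by $u=H_1$, $v=H_2$ and $T=F-H_1\otimes H_2$. Then $\Pi_2=F$, and the hidden tensors cancel.

**Proposition 5.1.** *There is a constant $c=c(k)$ with the following property. Let $n\ge2$ and $|V|\le n$, and let $E$ be a nonnegative weighting of mass at most one. Then there are*

- *a signature with at most $c$ symbols,*
- *tensors $F$ of frames of length at most $c$, taken with respect to $P^E$, and*
- *a point $z\in Z$ and tensors $H$, with all entries at most $n^c$ in absolute value,*

*such that $\|E-E(z;F,H)\|\le n^{-3}$.*

We argue by compactness, in a field that ignores errors smaller than every inverse polynomial. It is a version of Robinson's asymptotic field [14].

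Fix integers $n_i\ge2$ and a nonprincipal ultrafilter on the indices $i$. "Almost all" refers to this ultrafilter. A real sequence $(a_i)$ is *moderate* if, for some $C$, we have $|a_i|\le n_i^C$ for almost all $i$. It is *negligible* if, for every $C$, we have $|a_i|\le n_i^{-C}$ for almost all $i$. Let $K$ be the ring of moderate sequences modulo negligible ones. A sequence that is not negligible has a moderate inverse on almost all indices, so $K$ is a field. It contains $\mathbb R$.

**Lemma 5.2.** *Suppose a set of real polynomials has a nonempty real zero set $Y\subseteq\mathbb R^d$. Then every common zero in $K^d$ is represented by a sequence of points of $Y$.*

*Proof.* By Hilbert's basis theorem, finitely many of the polynomials define $Y$. Let $f$ be the sum of their squares. The inequality of Hörmander and Łojasiewicz [10, 15] gives positive constants $C,\alpha,\beta$ such that
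$$\operatorname{dist}(z,Y)^\beta\le C(1+|z|)^\alpha|f(z)|\quad\text{for all }z\in\mathbb R^d.$$
If $(z_i)$ represents the given zero, then $|z_i|$ is moderate and $f(z_i)$ is negligible. Hence $\operatorname{dist}(z_i,Y)$ is negligible. Replace each $z_i$ by a nearest point of $Y$. □

*Proof of Proposition 5.1.* The property is preserved when $c$ increases. Suppose it fails for all $c$, and let $(n_i,V_i,E_i)$ be a counterexample for $c=i$. Form $K$ from these $n_i$, and put $W=\prod_iV_i$.

A sequence of real tensors $T_i$ on $V_i^r$, with moderate maximum absolute entry, defines a tensor $W^r\to K$. Call it the *limit* of the sequence, and let $\mathcal A_r$ be the space of all such limits. These spaces are closed under products and slices.

A limit is zero exactly when $\|T_i\|$ is negligible. Indeed, we may evaluate it at a sequence of arguments maximizing $|T_i|$, and $T_i$ has at most $n_i^r$ entries.

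Let $\bar E_\rho$ be the limit of the tensors $(E_i)_\rho$. Let $\bar P_t$ be the limit of the restrictions of $P^{E_i}$ to length $t$. Since (1) is a finite sum, it holds for these limits. Let $\mathcal F$ consist of the $\bar P_t$ and their iterated slices, and apply Lemma 5.1.

The expansions of the finitely many $\bar E_\rho$ involve finitely many atoms. These form a signature, and the coefficients form a vector $\bar z$ over $K$. The formal polynomial $\Pi_t(\bar z)$ has value $\bar P_t$, so by Lemma 5.1(a) it is the expansion of $\bar P_t$. By Lemma 5.1(b) it contains no hidden atom. Thus $\bar z$ satisfies all the equations defining $Z$. By Lemma 5.2 it is represented by a moderate sequence $z_i\in Z$.

Each visible atom is the limit of tensors of frames of one fixed length. Let $F_i$ be these tensors, and let $H_i$ be moderate representatives of the hidden atoms. Then $E_i-E(z_i;F_i,H_i)$ has limit zero, so its norm is negligible.

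Consequently a single constant $c$ has the required property for almost all of the instances $(n_i,V_i,E_i)$. Some such $i$ exceeds $c$, which is a contradiction. □

### 5.3 The Learner

*Proof of Theorem 5.1.* Write $P=P^E$ as in Lemma 4.2. All constants below depend only on $k$. Put $n=\lceil C|V|\mu/\epsilon\rceil$ for a large constant $C$. Take $c$ from Proposition 5.1, and put $\gamma=n^{-c'}$ for a constant $c'$ chosen below.

There are finitely many signatures with at most $c$ symbols. For each of them, finitely many equations defining $Z$ are built into the algorithm.

1. Estimate the probability of every sentence of length at most $c$ to within $\gamma$. Polynomially many samples suffice, with failure probability $\delta/2$.
2. Enumerate those signatures, and all assignments of frames of length at most $c$ to their visible symbols. Let $\hat F$ be the estimated frame tensors.
3. Divide the cube $[-n^c,n^c]^d$ of coefficient vectors into cubes of side $\gamma$. For each small cube that meets $Z$, compute a rational point $\tilde z$ within $2^{-n^2}$, coordinatewise, of some point $z'\in Z$ in that cube.
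4. List the predictor of the restriction of $P^{E(\tilde z;\hat F,0)}$ to lengths at most $n$.
5. Select from the list by Theorem 2.1, with failure probability $\delta/2$.

*Running time.* The dimension $d$ is bounded, so the list has polynomial size. By Tarski's quantifier elimination, the condition that a box meets $Z$ is a fixed Boolean combination of polynomial inequalities in its corners. Step 3 can therefore be done by repeated bisection in polynomial time.

The prefix sums needed by a predictor come from the inside algorithm. For each length $t\le n$, pad the prefix with positions whose words are summed over. For each nonterminal and tuple of intervals, compute the total weight of its derivations on those intervals. Each application of a shape is specified by boundedly many positions. Each daughter covers fewer positions than its head, so the recursion is well founded. All numbers have polynomial bit length.

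*Correctness.* Take $z,F,H$ from Proposition 5.1. Consider the list entry with these frames and with a cube containing $z$. Put
$$E'=E(z';\hat F,H),\qquad E''=E(z';\hat F,0),\qquad \tilde E=E(\tilde z;\hat F,0).$$
These weightings have $O(n^k)$ entries, each a polynomial of bounded degree in quantities of size at most $n^c$. Hence
$$\|E'-E(z;F,H)\|\le\gamma\, n^{O(1)},$$
with an exponent independent of $c'$. Choose $c'$ to make this at most $n^{-3}$. Then $\|E-E'\|\le2n^{-3}$, and Lemma 4.3 with $M=1$ gives
$$\|P-P^{E'}\|_{\le n}\le8n^{-2}.$$

Since $z'\in Z$, equation (2) gives $P^{E'}=P^{E''}$ exactly.

The mass of $E''$ is $n^{O(1)}$, and $\|E''-\tilde E\|\le2^{-n^2}n^{O(1)}$. A second use of Lemma 4.3 gives
$$\|P^{E''}-P^{\tilde E}\|_{\le n}\le2^{-n^2}n^{O(n)}\le n^{-2},$$
once $C$ is large.

Thus $\|P-P^{\tilde E}\|_{\le n}\le9n^{-2}$. Markov's inequality gives $P(|x|>n)\le\mu/n$. By Lemma 2.1 the listed predictor is within $O(\mu/n)$ of $P$, and so is the selected one. For large $C$ this is at most $\epsilon$. □

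The exact cancellation in (2) is what makes the argument work. The weighting $E''$ may have negative entries and large mass, so it could amplify errors exponentially in the sentence length. But the sampling error is analysed in $E'$, which is close to a probabilistic grammar and which the learner never has to find.

### 5.4 Learning from Short Sentences

**Theorem 5.2.** *There is a constant $c=c(k)$ with the following property. Let $n\ge2$ and $|V|\le n$, and let $E,E'$ be nonnegative weightings of mass at most one. If $|P^E(x)-P^{E'}(x)|\le n^{-c}$ whenever $|x|\le c$, then $\|P^E-P^{E'}\|_{\le n}\le1/n$.*

*Proof.* Take counterexamples $(n_i,V_i,E_i,E_i')$ for $c=i$ and pass to limits as before. The two limit distributions agree at every length $t$.

Expand the limits of both weightings in one system of atoms, with coefficient vectors $\bar z$ and $\bar z'$. By Lemma 5.1(a), $\Pi_t(\bar z)=\Pi_t(\bar z')$ for all $t$. By Lemma 5.2, the pair $(\bar z,\bar z')$ has real representatives $(z_i,z_i')$ satisfying all these identities exactly.

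Substitute moderate representatives of the atoms. We obtain two weightings with identical functions (1), at negligible distance from $E_i$ and $E_i'$ respectively. By Lemma 4.3, $\|P^{E_i}-P^{E_i'}\|_{\le n_i}$ is negligible, which is a contradiction. □

The next theorem covers, in particular, grammars in Chomsky normal form with at most $k$ nonterminals, for $k\ge2$.

**Theorem 5.3.** *Fix $k$, and consider $k$-phased grammars with at most one word in each phase. They have a polynomial time learner that uses only the frequencies of sentences of length at most $c(k)$. It outputs a nonnegative weighting $E'$ of mass at most one with $\|P-P^{E'}\|\le\epsilon$. If the target is context free, the output can be taken context free.*

Thus the hypothesis is an ordinary probabilistic grammar, except that its derivations may fail with probability at most $\epsilon$.

*Proof.* Use only shapes with at most one blank, and only fan-out one in the context free case. Take $n$ as before and $c$ from Theorem 5.2. Estimate the probabilities of sentences of length at most $c$ to within a small inverse polynomial $\gamma$, obtaining $\hat P$.

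Let $\theta$ list the weights of the shapes without blanks. For each word $w$, let $y_w=(E_\rho(w))_\rho$, where $\rho$ ranges over the shapes with one blank. Then
$$P(x)=T_t^\theta(y_{x_1},\dots,y_{x_t})$$
for a multilinear form whose coefficients are polynomials in $\theta$.

Among the $y_w$, choose a basis $y_{a_1},\dots,y_{a_s}$ of their span with maximum volume. The number $s$ is bounded. By Cramer's rule, every $y_w$ is a combination of this basis with coefficients in $[-1,1]$.

Enumerate the words $a_j$, together with nonnegative $\gamma$-grid approximations $b_j$ to $y_{a_j}$ and $\theta'$ to $\theta$. For each choice, solve the following linear program in vectors $y'_w\ge0$ and numbers $\lambda_{wj}\in[-1,1]$, where $C'$ is a large constant.

1. The weighting $E'=(\theta',y')$ has mass at most one.
2. Each $y'_w$ is within $C'\gamma$, coordinatewise, of $\sum_j\lambda_{wj}b_j$.
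3. For every sentence $x=a_{j_1}\cdots w\cdots a_{j_t}$ with $t\le c$ and one distinguished position $w$,
$$\big|T_t^{\theta'}(b_{j_1},\dots,y'_w,\dots,b_{j_t})-\hat P(x)\big|\le C'\gamma.$$

For the correct choice, with $\theta$ rounded down, the true vectors are feasible. For any solution of that program, $T_t^\theta$ is $O(\gamma)$ when one argument is $y'_w-y_w$ and the others are basis vectors. By constraint 2 and multilinearity, the same holds when the other arguments are any vectors $y_u$ or $y'_u$. Changing one argument at a time gives $|P^{E'}(x)-P(x)|=O(\gamma)$ for $|x|\le c$.

For small enough $\gamma$, some computed solution therefore agrees with $\hat P$ to within $n^{-c}/2$ on these sentences. Output any solution that does. Theorem 5.2 gives $\|P-P^{E'}\|_{\le n}\le1/n$. As $P^{E'}$ has total weight at most one, $\|P-P^{E'}\|\le2(\mu+1)/n\le\epsilon$. □

## 6 Limits on Relaxing the Constraint

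The *noisy parity assumption* says that no randomized polynomial time algorithm recovers every $s\in\{0,1\}^N$, with constant probability, from examples $(a,\langle a,s\rangle\oplus\xi)$. Here $a$ is uniform and $\xi$ is an independent bit equal to 1 with probability $1/4$.

Kearns et al. [13] encode this problem in an acyclic automaton, which is a single long phase. So under this assumption the size of phases must be restricted. We show that the number of recursive nonterminals must be restricted too, even if the syntax is local. The idea is to make the evidence in short sentences cancel.

**Theorem 6.1.** *Let $r$ be any nondecreasing, unbounded, polynomial time computable function. Consider the probabilistic context free grammars that are 5-local modulo the lexicon and have at most $r(|V|)$ recursive nonterminals. Under the noisy parity assumption, they are not polynomially learnable from positive data.*

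*Proof.* Take words $w_0,\dots,w_N$ and two end markers $0,1$. Give $w_i$ the label $s_i$, with $s_0=0$. Put
$$L=N^4,\qquad\lambda=1-1/L,\qquad m=\min\big(\lfloor r(N+3)/2\rfloor-1,\ \lfloor\log_2N\rfloor\big).$$
Then $m\to\infty$. A sentence is generated as follows.

1. Choose $j\in\{0,\dots,m\}$ with probability $\kappa\binom mj/(1-\lambda^{j+1})$. The normalizing constant satisfies $\kappa\ge1/(2^mL)\ge N^{-5}$.
2. Repeatedly emit a uniform word $w_i$ with probability $\lambda^{j+1}$, and otherwise stop.
3. Emit the marker equal to $j$ plus the sum of the labels plus a noise bit $\xi$, modulo two.

The grammar has rules $S\to A_{j,\,j\bmod2}$ and $A_{j,b}\to W_e\,A_{j,b\oplus e}$ for bits $b,e$. Lexical rules produce the markers from $A_{j,b}$ and the words with label $e$ from $W_e$. A derivation uses at most five distinct non-lexical rules. There are at most $2(m+1)$ recursive nonterminals, and the mean length is at most $L+1$.

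The probability of choosing $j$ and emitting $t$ words is $\kappa\binom mj\lambda^{(j+1)t}$. By the binomial theorem,
$$\Pr[t]=\kappa\lambda^t(1+\lambda^t)^m,\qquad \beta_t:=\mathbb E[(-1)^j\mid t]=\Big(\frac{1-\lambda^t}{1+\lambda^t}\Big)^m.$$
Let $a\in\{0,1\}^N$ record the parities of the numbers of occurrences of $w_1,\dots,w_N$. Given the words, the marker equals $\langle a,s\rangle$ with probability $1/2+\beta_t/4$.

We simulate a sentence by first drawing $t$. If $t<N^3$, then $\beta_t\le N^{-m}$, and we use uniform words and a fair marker.

If $t\ge N^3$, the vector $a$ is within $2^{-N}$ of uniform for large $N$. This is because the nontrivial eigenvalues of its random walk have absolute value at most $(N-1)/(N+1)$. Take a noisy parity example $(a,b)$ and draw a uniform string of length $t$ with parity vector $a$. This can be done word by word, since the number of completions depends only on the remaining length and a Hamming weight. Use marker $b$ with probability $\beta_t$, and a fair marker otherwise.

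The simulation error is $N^{-\omega(1)}$ per sentence. A polynomial learner run with $\epsilon=N^{-9}$ thus still succeeds with constant probability.

At $t=L$ we have $\Pr[t]\ge N^{-5}/4$ and $\beta_L\ge4^{-m}\ge N^{-2}$. For a string $u$ of $L$ words, guess $\langle a,s\rangle$ by comparing $Q(u0)$ with $Q(u1)$. A wrong guess contributes at least $(P(u0)+P(u1))\beta_L/2$ to $\|P-Q\|$. So the guess is wrong for at most a fraction $8N^7\epsilon=8/N^2$ of the strings.

By drawing $u$ with a prescribed parity vector, we predict $\langle a,s\rangle$ for uniform $a$ with error $O(N^{-2})$. Predicting at a random $a$, and at its $N$ neighbours in the cube, recovers $s$ with probability $1-o(1)$. □

It also matters that the sentences come from the grammar.

**Proposition 6.1.** *Learning the languages of right-linear grammars with four nonterminals and one word per rule, over a growing vocabulary, from labelled examples under arbitrary distributions is at least as hard as learning DNF.*

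*Proof.* Consider a DNF with $m$ terms in $N$ variables. Use the word $\#$ and words $(j,i,b)$. Let $U$ contain $(j,i,b)$ exactly when setting $x_i=b$ does not falsify term $j$. Encode an assignment $x$ as $\#u_1\#\cdots\#u_m\#$, where $u_j=(j,1,x_1)\cdots(j,N,x_N)$. This string lies in $V^*\#U^+\#V^*$ exactly when $x$ satisfies the DNF. The language has a grammar of the stated form. □

## 7 Discussion: Consequences for Language Acquisition

Abe's constraint treats the reuse of a category as a cost, so that a learnable grammar may need separate noun phrase rules for separate constructions. In our model reuse is what helps. Arbitrarily many constructions can be learned when their recursion passes through a few shared categories. Under the noisy parity assumption, Theorem 6.1 shows that giving constructions private recursive categories can destroy learnability.

Wexler and Culicover [19] sought constraints under which sentences of small embedding depth determine a grammar. Theorem 5.2 gives a statistical counterpart for unparsed strings. The required length does not depend on the vocabulary, the ambiguity or the rule probabilities. The evidence used in Proposition 5.1 is also of a traditional kind: which words can fill the blanks of a few short frames, and how often.

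Abe suggests that the acquired grammar may differ from the most explanatory one. Equation (2) gives a precise instance. The speaker's grammar can contain distinctions that affect no sentence probability, and our learner discards them. The price is that its own weights may be negative.

These are results about feasibility in principle. The algorithm for each $k$ contains constants obtained by compactness. A computable bound on the constant in Theorem 5.2 would decide equivalence of probabilistic context free grammars with rational weights, since exact agreement on short sentences would imply agreement everywhere. To our knowledge that problem is open [9]. We also assume that words are already segmented, and the categories in $\Phi$ cannot each be indexed by an arbitrary lexical head.

## 8 Conclusions

For every fixed $k$, the $k$-phased probabilistic grammars can be learned in polynomial time from their own unparsed sentences, with no nondegeneracy assumption and with an unrestricted lexicon. For grammars that are local modulo the lexicon, a constant bound on the recursive nonterminals is sufficient, and under the noisy parity assumption no growing bound is. It remains open whether the hypothesis can always be an ordinary probabilistic grammar, and whether phases may contain terminal strings of unbounded length.
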